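# Independent Finite-Variance Fading Is Asymptotically Free for Over-the-Air Consensus on Fixed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air (OtA) consensus lets a team agree on the centroid of a formation with three channel uses per round, but its averaging weights are random and unknown. This paper shows that, on a fixed network, this randomness costs an asymptotically negligible fraction of the rounds. We assume noiseless receivers, a fixed tracking gain and update interval, and i.i.d. fading of finite variance. For initial states of diameter at most one, the worst-case root-mean-square disagreement of a pair of agents after $k$ rounds exceeds that of interference-free equal-weight averaging by at most $Ck^{-c}$. The constants depend neither on the number of agents nor on the graph, which may be directed, unbalanced and of unbounded degree. Hence the ratio of the two mean consensus times tends to one as the interference-free time grows. For general i.i.d. fading, the two error curves merge uniformly over all graphs if and only if the strongest of many links carries a vanishing share of the total gain. Examples show that the result can fail for switching graphs and for correlated fading.

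## I. Introduction

In consensus-based formation control, agents must agree on a centroid over a shared wireless medium. OtA consensus lets them transmit simultaneously and normalize the superimposed signal by a pilot [2], [3]. A round then takes three channel uses, whereas separate broadcasts by $n$ planar agents take $2n$.

This is a saving only if the number of rounds does not grow in return. The averaging weights are now set by fading, and on an unbalanced graph a bounded change of weights can change the consensus time exponentially. Epp, Molinari and Raisch [1] report an experiment in which OtA consensus needs 71 rounds and exact averaging needs 68. They predict a growing advantage in channel uses for larger teams, but prove no comparison of rates. Their later analysis [4] assumes a uniform contraction bound on products of fading matrices. The non-coherent scheme in [5] treats receiver noise with a different iteration.

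Random averaging has a large literature. For i.i.d. matrices with positive diagonals, the mean matrix decides whether consensus occurs [6], and [7] treats balanced independent chains. Mean-square rates are studied in [8], and the variance of the consensus value in [9]. For pairwise exchange models on arbitrary graphs, Kim, Quattropani and Sau [10] compare spectral gaps with that of a random walk. They obtain constant factors in general and identities in certain reversible cases. Spectral gaps, however, do not determine finite-time error curves. Results in which random weights leave the large-scale behavior unchanged are known on lattices [11], [12], where translation invariance is available.

This paper proves such a result uniformly over all fixed directed graphs. To our knowledge, it is the first of this kind. Under the independence and moment conditions of Assumption 1, we show the following.

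- Fading outside the first and last $L$ rounds changes the state of any given agent by a negative power of $L$ in mean square, however long the run is (Theorem 1).
- The error curves with fading and with the mean weights differ by at most $Ck^{-c}$ at round $k$. The mean consensus times are therefore asymptotically equal (Theorem 2 and Corollary 1).

Theorem 3 then determines exactly which i.i.d. fading laws make the two curves merge. All results concern agreement on the centroid. They do not address the local minima of the collision avoidance potential in [1].

Sections II and III fix notation and the setting. Sections IV and V describe the channel and the controller. Section VI proves the main results, Section VII examines their limits, and Section VIII concludes.

## II. Notation

Let $\mathcal N=\{1,\dots,n\}$ with $n\ge2$. The identity matrix is $I$, its $j$th column is $e_j$, and $P^r_{ij}$ is entry $(i,j)$ of $P^r$.

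A vector $f=(f(1),\dots,f(n))$ may have entries in any real Hilbert space. We write
$$\|f\|_\infty=\max_i\|f(i)\|,\qquad \operatorname{diam}f=\max_{i,j}\|f(i)-f(j)\|.$$

For a row-stochastic matrix $A$, let $\tau_1(A)=\frac12\max_{i,j}\sum_l|A_{il}-A_{jl}|$. Optimally coupling two rows gives
$$\operatorname{diam}(Af)\le\tau_1(A)\operatorname{diam}f. \tag{1}$$
Equality holds for a suitable nonconstant $0$–$1$ vector, and $\tau_1$ is submultiplicative [14].

The letter $C$ denotes positive constants that depend only on the parameter $\lambda$ of Section V. Its value may change from line to line.

## III. Preliminaries

Agent $i$ has position $p_i\in\mathbb R^2$, single-integrator dynamics, and a prescribed displacement $d_i$ from a centroid that the team has to choose. Communication takes place at times $t_k=k\Delta$.

The topology is a fixed, strongly connected directed graph $\mathcal G$. The set $\mathcal N_i$ consists of the agents heard by $i$, including $i$ itself. No other property of $\mathcal G$ is assumed.

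## IV. Communication Model

We use the noiseless multiple access channel of [1]. In round $k$, each agent $j$ broadcasts the two coordinates of a value $x_j(k)$ and the pilot $1$. Dividing by the received pilot, agent $i$ obtains
$$\zeta_i(k)=\sum_{j\in\mathcal N_i}h_{ij}(k)x_j(k),\qquad h_{ij}(k)=\frac{\xi_{ij}(k)}{\sum_{l\in\mathcal N_i}\xi_{il}(k)} .$$
The fading coefficients $\xi_{ij}(k)$ are unknown. They are positive for $j\in\mathcal N_i$ and zero otherwise. Put $H_k=[h_{ij}(k)]$ and $\bar H=\mathbb EH_k$.

**Assumption 1.** The arrays $\xi(k)$ are i.i.d. in $k$. Within a round, the pairs $\omega_{ij}=(\xi_{ij},\xi_{ji})$, $i\le j$, are independent. For some $K\ge1$,
$$\mathbb Eh_{ij}^2\le K(\mathbb Eh_{ij})^2\quad\text{for all }i,j. \tag{2}$$

Both independent links and reciprocal links are allowed.

**Proposition 1 (Admissible fading).** *Suppose the coefficients at each receiver are i.i.d. with a law $F$ of finite variance. Then $\bar H_{ij}=1/|\mathcal N_i|$ for $j\in\mathcal N_i$, and (2) holds with $K$ depending only on $F$.*

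*Proof.* The mean follows from symmetry. Let $\nu=|\mathcal N_i|$, and choose $m>0$ with $\Pr(\xi\ge m)\ge1/2$. By Hoeffding's inequality, at least $\nu/4$ coefficients are at least $m$, except with probability at most $e^{-\nu/8}$. Hence
$$\mathbb Eh_{ij}^2\le \frac{16\,\mathbb E\xi^2}{m^2\nu^2}+e^{-\nu/8}\le \frac K{\nu^2}.\qquad\square$$

This covers the uniform law used in [1], as well as Rayleigh, Rician and log-normal fading.

## V. Control Strategy

### A. Flow Dynamics

Agent $i$ holds a reference $\vartheta_i$, constant between updates, and an internal state $q_i$ with
$$\dot q_i=-a(q_i-\vartheta_i),\qquad q_i(0)=p_i(0),\qquad a>0 .$$
Its position may track $\vartheta_i$ under any collision avoidance law. With the law of [1], we have $q_i=p_i$ and recover the controller of [1] until collision avoidance first becomes active. From then on, the internal state keeps evasive maneuvers out of the consensus loop.

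### B. Jump Dynamics

At $t_k$, agent $i$ broadcasts $x_i(k)=q_i(t_k)-d_i$ and sets $\vartheta_i=\zeta_i(k)+d_i$. With $\lambda=e^{-a\Delta}\in(0,1)$, this gives
$$x(k+1)=M_kx(k),\qquad M_k=\lambda I+(1-\lambda)H_k. \tag{3}$$
The benchmark is the same recursion with $M_k$ replaced by
$$P=\mathbb EM_k=\lambda I+(1-\lambda)\bar H .$$
In the setting of Proposition 1, this is the interference-free protocol of [1], in which each agent decodes its neighbors' values and takes their arithmetic mean.

We will need two properties of these matrices. Let $Z=M_0-P$, and define
$$\alpha_i(f)=\sum_lP_{il}\|f(l)-(Pf)(i)\|,\qquad \Gamma_i(f)=\sum_lP_{il}\|f(l)-(Pf)(i)\|^2 .$$
Each $\alpha_i$ is a seminorm, and $\alpha_i^2\le\Gamma_i$.

**Proposition 2 (One round of fading).** *Under Assumption 1, for deterministic $f$ and $v\in\mathbb R^n$,*
$$\mathbb E\|(Zf)(i)\|^2\le(1-\lambda)\Gamma_i(f), \tag{4}$$
$$\mathbb E\Big\|\sum_iv_i(Zf)(i)\Big\|^2\le2K\sum_iv_i^2\alpha_i(f)^2. \tag{5}$$

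*Proof.* The variable $Y_i=(Zf)(i)$ is the centered version of
$$(1-\lambda)\sum_lh_{il}\big(f(l)-(Pf)(i)\big).$$
Since $(1-\lambda)\bar H_{il}\le P_{il}$, Jensen's inequality gives (4). Minkowski's inequality and (2) give $\mathbb E\|Y_i\|^2\le K\alpha_i(f)^2$.

For $i\ne j$, let $Y_{i|j}=\mathbb E[Y_i\mid\omega_{ij}]$. The variables $Y_i$ and $Y_j$ are conditionally independent given $\omega_{ij}$, so
$$v_iv_j\mathbb E\langle Y_i,Y_j\rangle=v_iv_j\mathbb E\langle Y_{i|j},Y_{j|i}\rangle\le\tfrac12\big(v_i^2\mathbb E\|Y_{i|j}\|^2+v_j^2\mathbb E\|Y_{j|i}\|^2\big).$$
Bessel's inequality gives $\sum_{j\ne i}\mathbb E\|Y_{i|j}\|^2\le\mathbb E\|Y_i\|^2$. The off-diagonal terms in (5) therefore sum to at most the diagonal terms. $\square$

The second property is the classical smoothing estimate for lazy chains; see, e.g., [14].

**Proposition 3 (Smoothing in time).** *For $r\ge0$ and $\|f\|_\infty\le1$,*
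$$\|(I-P)P^rf\|_\infty\le\frac C{\sqrt{r+1}},\qquad\|(I-P)^2P^rf\|_\infty\le\frac C{r+1}. \tag{6}$$

*Proof.* We have $P^r=\sum_mb_r(m)\bar H^m$, where $b_r$ is the binomial law with parameters $r$ and $1-\lambda$. Moreover,
$$b_{r+1}(m)-b_r(m)=(1-\lambda)\big(b_r(m-1)-b_r(m)\big).$$
By unimodality, the absolute values of these differences sum to at most $2\max_mb_r(m)\le C/\sqrt{r+1}$. This is the first bound. Applying it with powers $\lfloor r/2\rfloor$ and $\lceil r/2\rceil$ gives the second. $\square$

## VI. Convergence

**Definition 1.** The *error curve* of (3) is
$$D(k)=\sup_{\operatorname{diam}x(0)\le1}\ \max_{i,j}\ \big(\mathbb E\|x_i(k)-x_j(k)\|^2\big)^{1/2},$$
where $x(0)$ ranges over deterministic planar states. By (1), the error curve of the benchmark is $D_0(k)=\tau_1(P^k)$.

The maximum over pairs is taken outside the expectation. The curve $D$ is nonincreasing, because each new difference is a convex combination of old differences with weights independent of them. For the same reason, $D(k)$ also bounds the disagreement of the centroid estimates $\zeta_i(k)$.

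Throughout this section, put
$$c=\frac{\lambda}{1920\ln(44K)} .$$

**Theorem 1.** *Let Assumption 1 hold, and let $x(0)$ be deterministic with entries in a Hilbert space. For integers $L\ge1$ and $k\ge2L$, let*
$$\hat x(k)=M_{k-1}\cdots M_{k-L}\;P^{k-2L}\;M_{L-1}\cdots M_0\,x(0).$$
*Then, for every agent $o$,*
$$\big(\mathbb E\|x_o(k)-\hat x_o(k)\|^2\big)^{1/2}\le CL^{-3c}\operatorname{diam}x(0).$$

The proof traces the state of agent $o$ backward in time with a random walk. Fading at a given agent and round matters only if the walk is likely to be there and its next step affects the outcome. On a fixed graph, an agent at which the walk can concentrate after a long time is visited repeatedly. A single departure from that agent then has little effect.

*Proof.* After scaling and translating, assume $\operatorname{diam}x(0)\le1$ and $\|x(0)\|_\infty\le1$. Let $(X_s)$ be the Markov chain with transition matrix $P$ and $X_0=o$, and let $\mu_s(j)=\Pr(X_s=j)$. For a horizon $t$ and a vector $f$, put
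$$u_s=P^{t-s}f,\qquad N_s=u_s(X_s),\qquad A_s=\alpha_{X_s}(u_{s+1}).$$
Then $(N_s)_{s\le t}$ is a martingale, and $A_s=\mathbb E[\|N_{s+1}-N_s\|\mid X_s]$. Orthogonality of the increments gives, for $t'\le t$,
$$\sum_{s<t'}\mathbb EA_s^2\le\sum_{s<t'}\mathbb E\,\Gamma_{X_s}(u_{s+1})\le\mathbb E\|N_{t'}\|^2. \tag{7}$$

Set
$$R=\lfloor\sqrt L\rfloor,\qquad W=\lfloor R^{1/4}\rfloor,\qquad\eta=R^{-1/40}.$$
We may assume that $R$ exceeds a constant depending only on $\lambda$, since otherwise the theorem is trivial. In particular, we assume $4W\le R$ and $\eta W\ge8$.

Define the *influence* of agent $j$ and the set of influential agents by
$$g_j=\max_iP^R_{ij},\qquad J=\{j:g_j\ge\eta\}.$$
Column maxima of $P^r$ do not increase with $r$, and $P^R_{li}P^r_{ij}\le P^{R+r}_{lj}$. Hence
$$P^r_{ij}\le g_j\quad(r\ge R),\qquad g_iP^r_{ij}\le g_j\quad(r\ge0). \tag{8}$$

The next proposition is the central estimate.

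**Proposition 4 (Steps from influential agents matter little).** *For every starting agent, every $t$, and $\|f\|_\infty\le1$,*
$$\sum_{s<t-R}\mathbb E\big[A_s^2\,\mathbf 1\{X_s\in J\}\big]\le CR^{-1/8}.$$

*Proof.* Fix $j\in J$.

*Step 1: returns to $j$.* Choose $i$ with $P^R_{ij}\ge\eta$. By (6), for $0\le w<W$,
$$P^{R+w}_{ij}\ge\eta-CW/\sqrt R\ge\eta/2.$$
Applying the Markov property at the first visit to $j$ in this window gives
$$G:=\sum_{w<W}P^w_{jj}\ge\eta W/2. \tag{9}$$

Start the chain at $j$. Let $\tau\ge1$ be its return time, and let $\theta=\min(\tau,W)$. Each visit to $j$ before time $W$ starts an excursion, which we stop at the next return or after $W$ steps. These excursions use disjoint steps among the first $2W$. Thus $G\,\mathbb E\theta\le2W$, and
$$\mathbb E\theta\le\frac4\eta,\qquad\Pr(\tau>W)\le\frac4{\eta W}. \tag{10}$$

*Step 2: variation in time at $j$.* Fix $s<t-R$ and define
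$$V_s(j)=\mathbb E\big[\|N_{s+2W}-N_s\|^2\mid X_s=j\big],\qquad b=\max_{s\le r<s+2W}\|u_{r+1}(j)-u_r(j)\| .$$
The indices $w<\eta W/8$ contribute at most $\eta W/4$ to $G$. By (9), some $w\in[\eta W/8,W)$ therefore has $P^w_{jj}\ge\eta/4$. For this $w$,
$$\tfrac\eta4\|u_{s+w}(j)-u_s(j)\|^2\le V_s(j).$$
By the second bound in (6), consecutive differences $u_{r+1}(j)-u_r(j)$ in the window differ by at most $C/(t-s)$. Each of them is thus within $CW/(t-s)$ of the average of the first $w$. It follows that
$$b^2\le\frac{CV_s(j)}{\eta^3W^2}+\frac{CW^2}{(t-s)^2}. \tag{11}$$

*Step 3: one excursion.* For $w<W$, condition on $X_{s+w}=j$ and let $U_w=N_{s+w+\theta}-N_{s+w}$. Here $\tau$ and $\theta$ refer to the excursion starting at time $s+w$.

Whether a step belongs to this excursion is known before the step is taken, and different excursions use disjoint steps. Orthogonality of martingale increments gives
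$$\sum_{w<W}P^w_{jj}\,\mathbb E\|U_w\|^2\le V_s(j).$$
By (9), we can choose a new index $w<W$ with $\mathbb E\|U_w\|^2\le2V_s(j)/(\eta W)$.

Optional stopping gives $\alpha_j(u_{s+w+1})\le\mathbb E\|U_w\|$. If $\tau\le W$, the excursion ends at $j$, so $\|U_w\|\le b\theta$. On $\{\tau>W\}$ we use the Cauchy–Schwarz inequality. With (10), this yields
$$\alpha_j(u_{s+w+1})\le\frac{4b}\eta+\frac{\sqrt{8V_s(j)}}{\eta W}.$$
Combining this with (11), the triangle inequality for $\alpha_j$, and $\alpha_j^2\le\Gamma_j$, we obtain
$$\alpha_j(u_{s+1})^2\le\frac{CV_s(j)}{\eta^5W^2}+\frac{CW^2}{\eta^2(t-s)^2}+2\sum_{w<W}\Gamma_j(u_{s+1}-u_{s+1+w}). \tag{12}$$

*Step 4: summation.* Multiply (12) by $\mu_s(j)$ and sum over $j\in J$ and $s<t-R$. Each martingale increment lies in at most $2W$ windows, so $\sum_{s,j}\mu_s(j)V_s(j)\le2W$.

For fixed $w$ and $s\le t-R$,
$$u_s-u_{s+w}=P^{t-R-s}(P^Rf-P^{R-w}f).$$
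By (6), the vector in parentheses has norm at most $CW/\sqrt R$. By (7) with horizon $t-R$, each $w$ therefore contributes at most $CW^2/R$. The total is at most
$$C\Big(\frac1{\eta^5W}+\frac{W^2}{\eta^2R}+\frac{W^3}R\Big)\le CR^{-1/8}.\qquad\square$$

On an unbalanced graph, $\mu_t(j)$ can be exponentially small. We therefore also need bounds proportional to $\mathbb EN_t$.

**Proposition 5 (Relative bounds).** *If $f\in[0,1]^n$, then, with $0/0=0$,*
$$\sum_{s<t}\mathbb E\frac{A_s^2}{\sqrt{N_s}}\le11\,\mathbb EN_t, \tag{13}$$
$$\sum_{s<t-R}\mathbb E\big[A_s^2\sqrt{g_{X_s}}\big]\le C\sqrt\eta\;\mathbb EN_t. \tag{14}$$
*For Hilbert-valued $f$ with $\|f\|_\infty\le1$, the left side of (14) is at most $C\sqrt\eta$.*

*Proof.* For $x>0$ and $y\ge0$, convexity and Taylor's formula give
$$y^{3/2}-x^{3/2}-\tfrac32\sqrt x\,(y-x)\ge\frac{3\,(x-y)_+^2}{8\sqrt x}.$$
Since $A_s=2\,\mathbb E[(N_s-N_{s+1})_+\mid X_s]$, it follows that
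$$\frac{A_s^2}{\sqrt{N_s}}\le\tfrac{32}3\,\mathbb E\big[N_{s+1}^{3/2}-N_s^{3/2}\mid X_s\big].$$
Summing and using $N_t\le1$ proves (13).

By (7), the terms of (14) with $X_s\notin J$ sum to at most $\sqrt\eta\,\mathbb E\|N_t\|^2$. Together with Proposition 4, this proves the Hilbert-valued claim.

For $f\in[0,1]^n$, those terms sum to at most $\sqrt\eta\,\mathbb EN_t$. To treat the terms with $X_s\in J$, let $\sigma$ be the first time that $N_s\ge\eta$. By (13), the terms with $s<\sigma$ sum to at most $11\sqrt\eta\,\mathbb EN_t$. The maximal inequality gives $\Pr(\sigma\le t)\le\mathbb EN_t/\eta$. Applying Proposition 4 from time $\sigma$ bounds the remaining terms by $CR^{-1/8}\eta^{-1}\mathbb EN_t$. Since $R^{-1/8}\eta^{-1}\le\sqrt\eta$, this proves (14). $\square$

We now express these estimates as bounds on a kernel. A *point* is a pair $z=(s,i)$ with $0\le s<k$ and $\mu(z):=\mu_s(i)>0$. Put $\gamma(z)=\sqrt{g_i}$, and add a terminal point $*$ at time $t=k$. For $z'=(t,j)$ with $t>s$, define
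$$B(z',z)=\frac{\mu_s(i)\,\alpha_i(P^{t-s-1}e_j)^2}{\mu_t(j)},\qquad B(*,z)=\mu_s(i)\,\alpha_i\big(P^{k-s-1}x(0)\big)^2 .$$
Call the gap between $z'$ and $z$ *long* if $t-s>R$.

**Proposition 6 (Kernel bounds).** *For every $z'$, including $*$,*
$$\sum_zB(z',z)\le1,\qquad\sum_{z:\text{ long gap}}B(z',z)\gamma(z)\le C\sqrt\eta. \tag{15}$$
*For $z'\ne*$,*
$$\sum_zB(z',z)\gamma(z)\le11\gamma(z'),\qquad\sum_{z:\text{ long gap}}B(z',z)\le\gamma(z'). \tag{16}$$

*Proof.* For $z'=(t,j)$, take $f=e_j$. Then $N_s=P^{t-s}_{X_sj}$ and $\mathbb EN_t=\mathbb EN_t^2=\mu_t(j)$. For $z'=*$, take $f=x(0)$. In both cases, (15) follows from (7) and Proposition 5.

By (8), $g_{X_s}N_s\le g_j$, so (13) gives the first bound in (16). Also $\mathbb EN_{t-R}^2\le g_j\mu_t(j)$ for $t\ge R$. Since $g_j\le\sqrt{g_j}$, (7) with $t'=t-R$ gives the second. $\square$

It remains to control the interaction of fading in different rounds. We use the orthogonal polynomial expansion familiar from disordered systems [13]. Put $Z_s=M_{k-1-s}-P$. For $S=\{s_1<\dots<s_m\}\subseteq\{0,\dots,k-1\}$, let
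$$F_S=\big(P^{s_1}Z_{s_1}P^{s_2-s_1-1}Z_{s_2}\cdots Z_{s_m}P^{k-s_m-1}x(0)\big)(o),$$
and let $F_\emptyset=(P^kx(0))(o)$.

The $Z_s$ are independent and centered, so the $F_S$ are orthogonal. Their sum is $x_o(k)$, and the sum over sets avoiding $[L,k-L)$ is $\hat x_o(k)$. Hence
$$\mathbb E\|x_o(k)-\hat x_o(k)\|^2=\sum_{S\cap[L,k-L)\ne\emptyset}\mathbb E\|F_S\|^2. \tag{17}$$

*Large sets.* Let $Q_m(t,f)$ denote $\sum_{|S|=m}\mathbb E\|F_S\|^2$ with $(k,x(0))$ replaced by $(t,f)$. We claim that
$$Q_m(t,f)\le(1-\lambda)^m\sum_j\mu_t(j)\|f(j)\|^2. \tag{18}$$
This is a version of the quadratic dissipation estimates in [7], [9]. For $m=0$, it is Jensen's inequality. For $m\ge1$, splitting by the largest element of $S$ gives
$$Q_m(t,f)=\sum_{s<t}\mathbb E\,Q_{m-1}(s,Z_su_{s+1}).$$
The induction hypothesis, (4) and (7) then prove (18).

*Small sets.* Apply (5) to $Z_{s_m}$, conditionally on the other factors. Each coefficient $v_j$ is a product of the same form, with horizon $s_m$ and terminal vector $e_j$. We can thus apply (5) repeatedly. The factors $\mu$ telescope, and we obtain
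$$\mathbb E\|F_S\|^2\le(2K)^m\sum B(*,z_m)B(z_m,z_{m-1})\cdots B(z_2,z_1)\,\mu(z_1), \tag{19}$$
where $z_r$ ranges over the points at time $s_r$. Pairs $(t,j)$ with $\mu_t(j)=0$ contribute nothing, because $\alpha_i(P^{t-s-1}e_j)\le2P^{t-s}_{ij}$.

The set $S$ has the $m+1$ gaps $s_1,\ s_2-s_1,\ \dots,\ k-s_m$. Prescribe two of these gaps, and sum (19) over all sets of size $m$ for which both exceed $R$. We sum over $z_1$ first, then over $z_2$, and so on.

1. The factors before the first prescribed gap contribute at most $1$, by (15).
2. The first prescribed gap contributes at most $\gamma$ of its later endpoint, by (16). If it is the gap $s_1$, we use $\mu(z_1)\le\gamma(z_1)$, which follows from (8).
3. Each gap between the two prescribed gaps moves this factor $\gamma$ to the next point, at the cost of a factor $11$, by (16).
4. The second prescribed gap turns the factor $\gamma$ into $C\sqrt\eta$, by (15).
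5. The remaining factors contribute at most $1$.

There are at most $2^m$ choices of the two gaps. The sets of size $m$ with two long gaps therefore contribute at most $C(44K)^m\sqrt\eta$ to (17).

Finally, let
$$m_0=\Big\lfloor\frac{\ln R}{160\ln(44K)}\Big\rfloor,$$
so that $m_0R<L$. If $|S|\le m_0$ and $S$ contains an element of $[L,k-L)$, there is a long gap on each side of that element. Using (18) for the larger sets, we bound (17) by
$$C(44K)^{m_0}R^{-1/80}+\frac{(1-\lambda)^{m_0+1}}\lambda\le CR^{-\lambda/(160\ln(44K))}\le CL^{-6c}.$$
This proves Theorem 1. $\blacksquare$

We can now compare the two protocols.

**Theorem 2.** *Under Assumption 1, on every fixed graph and for all integers $k,m\ge1$,*
$$D_0(k)\le D(k)\le D_0(k)+Ck^{-c},\qquad D(mk)\le\big(D_0(k)+Ck^{-c}\big)^m. \tag{20}$$

*Proof.* The lower bound follows from $\mathbb Ex(k)=P^kx(0)$ and Jensen's inequality.

Let $D^*\ge D$ be the error curve obtained by allowing Hilbert-valued initial states. For $k\ge8$, take $L=\lfloor k^{1/3}\rfloor$. By (1), $\operatorname{diam}\hat x(k)\le D_0(k-2L)$ for every realization. By (6), $D_0(k-2L)\le D_0(k)+CL/\sqrt k$. Theorem 1, applied to both agents of a pair, gives
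$$D^*(k)\le D_0(k)+Ck^{-c}.$$
For $k<8$, this holds after enlarging $C$.

The random entries of $x(k)$ can be regarded as fixed elements of an $L^2$ space, in which their diameter is at most $D^*(k)$. Later rounds are independent of them. Fubini's theorem therefore gives $D^*(k+k')\le D^*(k)D^*(k')$, which proves the last bound. $\blacksquare$

Let $T(\varepsilon)$ be the first $k$ with $D(k)\le\varepsilon$. Define the *mean consensus time* as its average over the tolerance,
$$\bar T=\int_0^1T(\varepsilon)\,d\varepsilon=\sum_{k\ge0}D(k).$$
Define $T_0(\varepsilon)$ and $\bar T_0$ from $D_0$ in the same way.

**Corollary 1.** *Let Assumption 1 hold.*

*(i) For $0<\varepsilon'<\varepsilon<1$,*
$$T_0(\varepsilon)\le T(\varepsilon)\le\max\big\{T_0(\varepsilon-\varepsilon'),\ \lceil(C/\varepsilon')^{1/c}\rceil\big\}.$$

*(ii) There is a constant $C'$, depending only on $\lambda$ and $K$, such that $\bar T_0\ge C'$ implies*
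$$1\le\bar T/\bar T_0\le1+C'\bar T_0^{-c/2}.$$

*(iii) The states converge almost surely to a common centroid $x^*$. If $\pi$ is the stationary distribution of $P$, then for all $L\ge1$,*
$$\Big(\mathbb E\Big\|x^*-\sum_j\pi_jx_j(L)\Big\|^2\Big)^{1/2}\le CL^{-3c}\operatorname{diam}x(0).$$

*Proof.* Part (i) follows directly from (20).

For (ii), let $k_0=T_0(1/2)$. Submultiplicativity gives $k_0/2\le\bar T_0\le2k_0$. For large $k_0$, (20) gives $D(k)\le(3/4)^{\lfloor k/k_0\rfloor}$. The terms with $k\ge\lceil4\ln k_0\rceil k_0$ thus contribute at most $4$ to $\bar T$. The earlier terms exceed those of $\bar T_0$ by at most $C(k_0\ln k_0)^{1-c}$ in total.

For (iii), the convex hulls of the states are nested, and $D(k)\to0$ by (20) and strong connectivity. The hulls therefore shrink almost surely to a point. As $k\to\infty$, we have $\hat x_o(k)\to\sum_j\pi_jx_j(L)$, and the bound follows from Theorem 1. $\square$

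For the fading of Proposition 1, part (ii) shows that OtA consensus reduces the number of channel uses by the factor $(1-o(1))\,2n/3$ relative to separate broadcasts, as $\bar T_0\to\infty$. Part (iii) shows that the centroid is determined, to any fixed accuracy, within a bounded number of rounds. This holds even if the agents need exponentially many rounds to learn it.

## VII. Limits of the Result

We first remove the variance condition. For i.i.d. positive $\xi_1,\dots,\xi_\nu$ with law $F$, put
$$h_l=\frac{\xi_l}{\xi_1+\dots+\xi_\nu},\qquad\beta_\nu=\mathbb E\sum_lh_l^2 .$$
Since $(\max_lh_l)^2\le\sum_lh_l^2\le\max_lh_l$, we have $\beta_\nu\to0$ exactly when the share of the strongest link tends to zero in probability. By the law of large numbers, a finite mean suffices.

**Theorem 3.** *Fix $\lambda$, and let all coefficients $\xi_{ij}(k)$, $j\in\mathcal N_i$, be i.i.d. with law $F$. Then*
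$$\lim_{k\to\infty}\ \sup_{\mathcal G}\ \big(D(k)-D_0(k)\big)=0\quad\Longleftrightarrow\quad\lim_{\nu\to\infty}\beta_\nu=0,$$
*where the supremum is over fixed strongly connected graphs of all sizes.*

*Proof.* At an agent with $\nu=|\mathcal N_i|\ge2$, exchangeability gives
$$\mathbb E\|(Zf)(i)\|^2=(1-\lambda)^2\,\frac{\nu\beta_\nu-1}{\nu-1}\cdot\frac1\nu\sum_{l\in\mathcal N_i}\|f(l)-(\bar Hf)(i)\|^2\le\beta_\nu\Gamma_i(f). \tag{21}$$

*Sufficiency.* Fix $\nu_0$ and let $\beta=\sup_{\nu>\nu_0}\beta_\nu$. Replace all coefficients by $1$ at the receivers with $|\mathcal N_i|>\nu_0$, and mark the resulting process by a prime. It has the same mean matrix $P$ and satisfies Assumption 1 with $K=\nu_0$.

Write $Z=Z'+Z''$. For $|S|=m$, the difference $F_S-F'_S$ telescopes into $m$ products. The $r$th product has factors $Z'$ before position $r$, a factor $Z''$ at position $r$, and factors $Z$ afterwards. Repeat the induction for (18), using (21) at position $r$. For fixed $r$, the mean squares of these products sum over $S$ to at most $\beta(1-\lambda)^{m-1}$. Orthogonality in $S$ now gives
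$$\mathbb E\|x_o(k)-x'_o(k)\|^2\le\beta\sum_{m\ge1}m^2(1-\lambda)^{m-1}\le2\beta/\lambda^3 .$$
By Theorem 2 for the primed process, $\limsup_k\sup_{\mathcal G}(D(k)-D_0(k))\le C\sqrt\beta$. Let $\nu_0\to\infty$.

*Necessity.* Suppose $\beta_\nu$ is bounded away from zero along a sequence $\nu\to\infty$. Take two adjacent hubs, labeled $1$ and $2$, each with $\nu-2$ leaves. All links are bidirectional.

Vectors that vanish at the hubs and sum to zero on each set of leaves are eigenvectors of $P$ with eigenvalue $(1+\lambda)/2$. Vectors that are constant on each set of leaves split into symmetric and antisymmetric parts. On their hub and leaf values, $\bar H$ acts by
$$\begin{pmatrix}2/\nu&1-2/\nu\\1/2&1/2\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&1-2/\nu\\1/2&1/2\end{pmatrix},$$
respectively. Both blocks converge to a matrix with eigenvalues $1$ and $-1/2$ and stationary distribution $(1/3,2/3)$.

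Thus $P$ has one antisymmetric eigenvalue $\rho=1-\Theta(1/\nu)$. Its other nontrivial eigenvalues stay bounded away from one in modulus. The projections in this decomposition are uniformly bounded in $\|\cdot\|_\infty$. Consequently, for large $\nu$ and some constant $s_0$,
$$D_0(k)\le C\rho^k,\qquad P^s_{11}-P^s_{21}\ge\rho^s/4\quad(s\ge s_0).$$

Let $x(0)=f$ be the eigenvector for $\rho$ with diameter one. Its entries tend to $1/2$ on one star and to $-1/2$ on the other. By (21), $\mathbb E[(Zf)(1)^2]\ge c_1/\nu$ for some $c_1>0$ along our sequence.

Now expand $x_1(k)-x_2(k)$ as in Section VI. Keep only the sets with $|S|=1$ and, by independence of the rows, only the fading at hub $1$. This gives
$$D(k)^2\ge\sum_{s_0\le s<k}\frac{\rho^{2s}}{16}\,\rho^{2(k-s-1)}\,\frac{c_1}\nu\ge\frac{c_1(k-s_0)}{16\nu}\,\rho^{2k}.$$
Let $k$ be a sufficiently large fixed multiple of $\nu$. Then $D(k)-D_0(k)\ge\rho^k$, which is bounded away from zero while $k\to\infty$. $\blacksquare$

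The structural assumptions cannot simply be dropped either. In the following examples, each coefficient is uniform on $(0,1)$. For an agent with two neighbors, $h_+$ and $h_-$ denote the weights of its right and left neighbor.

**Example 1 (Switching topology).** Two agents are linked in one of every $k$ rounds and are isolated otherwise. Each linked round multiplies their difference by $\lambda+(1-\lambda)(h_{11}-h_{21})$. However large $k$ is,
$$D_0(k)=\lambda,\qquad D(k)^2=\lambda^2+2(1-\lambda)^2\operatorname{Var}h_{11}.$$

**Example 2 (Correlation across receivers).** On a bidirectional ring of even length $n$, let all agents share one triple of independent coefficients, redrawn in each round. The eigenvalues of $P$ are
$$\rho_r=1-\tfrac23(1-\lambda)\big(1-\cos(2\pi r/n)\big).$$
For large $n$ and $k\ge n^2$, they give $D_0(k)\le(\sum_{r\ne0}\rho_r^{2k})^{1/2}\le C\rho_1^k$.

Let $x(0)$ be a regular $n$-gon of diameter one, centered at the origin of $\mathbb C$. Each round multiplies it by an independent factor with mean $\rho_1$ and imaginary part $(1-\lambda)(h_+-h_-)\sin(2\pi/n)$. Hence $D(k)^2\ge\rho_1^{2k}(1+c_2/n^2)^k$ for some $c_2>0$. When $k$ is a large fixed multiple of $n^2$, the gap $D(k)-D_0(k)$ is bounded away from zero.

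**Example 3 (Correlation across two rounds).** Take the bidirectional path on $\{-m,\dots,m\}$. For $1\le i\le m-2$, let agent $i$ have in round $2r+1$ the triple that agent $i+1$ had in round $2r$. Mirror this rule on the negative half, and draw all other coefficients independently. Each single round still has i.i.d. fading, and $T_0(1/2)=O(m^2)$.

The mean state at even times evolves by $\mathbb E[M_1M_0]$. On $3\le i\le m-2$, the chain with this transition matrix has steps of size at most two and outward drift
$$(1-\lambda)^2\,\mathbb E[h_+(h_+-h_-)]=\tfrac12(1-\lambda)^2\,\mathbb E(h_+-h_-)^2>0.$$
For a small fixed $c_3>0$, the function $e^{-c_3i}$ is therefore superharmonic there. After a step from $i\ge m-1$, its value is at most $e^{-c_3(m-3)}$. Hence the chain started at $m$ reaches $\{i\le2\}$ within $r$ steps with probability at most $(r+1)e^{-c_3(m-5)}$.

The same holds on the negative half. Taking $x_i(0)=\mathbf 1\{i>0\}$ shows that $T(1/2)$ is at least exponential in $m$.

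## VIII. Conclusion

On fixed networks with i.i.d. finite-variance fading and noiseless receivers, OtA consensus has asymptotically the same error curve as interference-free equal-weight averaging. This holds uniformly in the size and shape of the network, so the saving per round predicted in [1] carries over to the whole agreement process. For arbitrary i.i.d. fading, the curves merge exactly when the strongest of many links carries a vanishing share of the total gain.

The exponent $c$ obtained here is small, and the bounds are not numerically useful for short runs. They also do not cover the switching topology used in the experiment of [1]. It remains open to find the best exponent, to identify the switching laws for which the result persists, and to include receiver noise.
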